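# Why Narrow Causal Transformers Need Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers of fixed width can uniformly approximate continuous functions of a sequence if their depth may grow with the accuracy. We ask whether the depth can be fixed as well for causal (decoder-only) transformers. We first show that it cannot. To be universal on sequences of length $n$, a causal transformer with $L$ layers needs width $\Omega(n^{2/(L(L+1))}/\log n)$, even with exact real arithmetic and arbitrary continuous feed-forward maps. Below this width, there is a target on which no network does better than predicting zero. We then ask how much depth is enough. For tokens in $\mathbb R^d$, we show that $2K+1$ layers and width $O(d^2K^3(nd)^{4/K})$ suffice for every target and every accuracy. At a suitable polylogarithmic width, the required depth therefore lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. The causal mask is responsible for this growth: without it, two layers of width $O(d^2)$ suffice at every length.

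## 1 Introduction

Language models are applied to contexts far longer than their width or depth. It is therefore natural to ask whether either quantity must grow with the context length for the architecture to remain fully expressive. Universal approximation theorems give a partial answer. Yun et al. (2020) prove universality in $L^p$ with a fixed number of small heads. Furuya et al. (2024) prove it in the uniform norm, with and without causal masking, using an embedding dimension and a number of heads that depend on neither the length nor the accuracy. In both results, the depth depends on the accuracy.

In this paper we study causal transformers, in which a position attends only to itself and earlier positions. The input is a sequence of $n$ tokens in $[-1,1]^d$, and the prediction is read at the last position. We count layers and width, and place no limit on the feed-forward maps or on numerical precision. This makes lower bounds difficult. One real number can hold an arbitrarily fine quantization of the whole input, so counting transmitted bits proves nothing. Our first question is:

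> **Question 1.** Can a causal transformer of fixed depth and fixed width be universal at every context length?

Section 3 shows that it cannot. We find a large family of inputs, obtained by flipping the signs of blocks of tokens, that all produce the same final state. The family has more members than it has free parameters. This lets us fix, in advance, one target that takes both values $+1$ and $-1$ on every such family. One consequence is the following.

> **Corollary (Informal).** At every fixed depth, a universal causal transformer needs width polynomial in the context length.

The exponent in this bound decreases with the depth, which leads to the second question:

> **Question 2.** How much depth does a narrow causal transformer need in order to be universal?

Computing the inner sums of Kolmogorov's superposition theorem one at a time takes $2nd+1$ layers. Section 4 shows that logarithmically many layers suffice at polylogarithmic width. The next statement combines the two directions.

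> **Theorem (Informal).** Fix $d$ and $L\ge 3$, and let $D^\star$ be the least width at which causal transformers with $L$ layers are universal on length $n$. Then
> $$n^{\Omega(1/L^2)}\le D^\star\le n^{O(1/L)}\qquad\text{as } n\to\infty .$$

This settles Question 1. It answers Question 2 up to a roughly quadratic gap in the depth, which we do not close.

The closest earlier result is due to Chen et al. (2024), who prove a lower bound of $n^{2^{-4L}}$ for $L$-layer decoders on a function composition task. Their bound is on the product of width and bits of precision, so it does not restrict universal approximation over the reals. Kozachinskiy (2024) allows infinite precision, but treats one layer and limits the size of the output network. To our knowledge, ours is the first width lower bound for causal transformers of every fixed depth that restricts neither the precision nor the size of the feed-forward maps.

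## 2 Preliminaries

**Inputs and targets.** Let $\Omega=[-1,1]^d$. An input is $x=(x_1,\dots,x_n)\in\Omega^n$, with $n\ge2$. A class of networks is *universal* on length $n$ if, for every continuous $f:\Omega^n\to\mathbb R$ and every $\varepsilon>0$, some member is within $\varepsilon$ of $f$ on all of $\Omega^n$. Logarithms are to base two.

**Causal transformers.** A transformer of *width* $D$ keeps a state $z_i\in\mathbb R^D$ at each position, initially a continuous function of $x_i$. A head with linear maps $\mathsf Q,\mathsf K,\mathsf V$ returns to position $i$ the vector
$$\frac{\sum_{j\le i}e^{\langle \mathsf Qz_i,\mathsf Kz_j\rangle}\,\mathsf Vz_j}{\sum_{j\le i}e^{\langle \mathsf Qz_i,\mathsf Kz_j\rangle}}.$$
A layer has several heads, whose query dimensions sum to at most $D$ and whose value dimensions sum to at most $D$. A continuous *token map* then computes the new state from the old state and the head outputs. The embedding and the token maps may depend on the position. The prediction is a continuous function of the final state at position $n$.

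The usual residual block is a special case, so our lower bound applies to it. Our upper bounds transfer to it, with MLP embedding and readout, at a constant factor in width. Indeed, one can reserve $D$ coordinates for the head outputs and one for the position. One then approximates each of the finitely many continuous maps by a ReLU network on a compact neighborhood of its inputs. The hidden sizes of these networks are not counted in $D$.

**Causal networks.** We prove the lower bound in a more general model.

**Definition 1 (Causal network).** A *causal network* of depth $L$ and bandwidth $B\ge1$ computes $z_i^0=e_i(x_i)$ and, for $\ell=1,\dots,L$,
$$A_i^\ell=\sum_{j\le i}\phi_{ij}^\ell\big(z_i^{\ell-1},z_j^{\ell-1}\big)\in\mathbb R^B,\qquad z_i^\ell=\psi_i^\ell\big(z_i^{\ell-1},A_i^\ell\big).$$
The maps $e_i,\phi^\ell_{ij},\psi^\ell_i$ are continuous, and the states may have any finite dimension. The prediction is an arbitrary function of $z_n^L$.

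**Example 2 (Softmax attention).** A causal transformer of width $D$ is a causal network of bandwidth $2D$: let $A_i^\ell$ list the numerator and denominator of each head. The denominators are bounded away from zero by compactness, so the division can be included in $\psi_i^\ell$. Definition 1 also covers linear and sigmoid attention, sliding windows, and relative or rotary positional encodings.

## 3 Impossibility of Universality at Fixed Size

Finding two inputs with the same final state is not enough for a lower bound. The network is chosen after the target, and it may identify any two inputs on which the target agrees. We need collisions with so much structure that a single target is incompatible with all of them.

**Definition 3 (Collision cube).** Fix disjoint nonempty *blocks* $I_1,\dots,I_m\subseteq[n-1]$ of sizes $N_1,\dots,N_m$, and let $\mathbb S=\prod_{t=1}^m S^{N_t-1}$. For $v=(v_1,\dots,v_m)\in\mathbb S$, let $x(v)$ be the input in which the first coordinates of the tokens in $I_t$ form the unit vector $v_t$, and all other entries are zero. For $\sigma\in\{\pm1\}^m$, write $\sigma v=(\sigma_1v_1,\dots,\sigma_mv_m)$. We call $v$ a *collision cube* of a network if $z_n^L$ is the same on all $2^m$ inputs $x(\sigma v)$.

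Such a cube becomes an obstruction when its vertices outnumber the positions it uses.

**Proposition 4.** If $\sum_tN_t\le2^{m-1}$, there is a continuous $f:\Omega^n\to[-1,1]$, depending only on the blocks, such that for every $v\in\mathbb S$ the map $\sigma\mapsto f(x(\sigma v))$ takes both values $+1$ and $-1$.

The target is a clipped multilinear polynomial of degree at most $m$. Our main result shows that, for suitable blocks, every small causal network has a collision cube.

**Theorem 5.** Suppose that
$$B\le\frac{n^{2/(L(L+1))}}{24\log n}.$$
Then there is a continuous $f:\Omega^n\to[-1,1]$ such that the prediction $\hat f$ of every causal network of depth $L$ and bandwidth $B$ satisfies
$$\sup_{x\in\Omega^n}|f(x)-\hat f(x)|\ge1 .$$

We sketch the argument here and give the full proofs in Appendix B.

*Proof sketch.* Arrange the blocks into $L$ consecutive groups, and let the last position form group $L+1$. We want the following invariant: after layer $\ell$, each state beyond group $\ell$ depends only on the signs of its own group. For this, certain Fourier coefficients of the maps $\sigma\mapsto A_i^\ell(x(\sigma v))$ must vanish. A Borsuk–Ulam theorem for products of spheres solves all these equations at once, at a cost of about one position per equation.

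There are more than $2^m$ such equations, which is too many for Proposition 4. The mask makes most of the equations involving the first group redundant. Before layer $\ell\ge2$, the only states that depend on the first group lie to the left of group $\ell$, so they cannot depend on the signs of group $\ell$. Every coefficient involving both groups therefore vanishes automatically. If group $\ell$ has $b_\ell$ blocks, this saves a factor of $2^{b_\ell}$. Taking $b_\ell$ proportional to $L+1-\ell$ brings the number of positions below $2^{m-1}$. ∎

The zero function has error at most $1$, so no network in Theorem 5 improves on it. Example 2 now gives the following.

**Corollary 6.** If causal transformers with $L$ layers and width $D$ are universal on length $n$, then
$$D>\frac{n^{2/(L(L+1))}}{48\log n},\qquad\text{or equivalently}\qquad L(L+1)>\frac{2\log n}{\log(48D\log n)}.$$

## 4 Depth for Narrow Causal Transformers

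The previous section showed that the depth must grow when the width is small. We now show that it can grow slowly, and independently of the target and the accuracy.

**Setup.** Call the $nd$ scalar entries of the input *cells*. With a few heads, a position can round the earlier cells to a grid and pack the results into one number. Rounding is discontinuous, so this read must fail when a cell lies near a grid boundary. We say that such a cell *obstructs* the read. The position can move the boundaries through its query, and it can detect an obstruction (Lemma 12). Using several grids with disjoint boundaries goes back to Kolmogorov (1957) and Ostrand (1965). It already suffices when many positions see the whole input.

**Proposition 7.** Without the causal mask, transformers with two layers and width $O(d^2)$ are universal on every length $n$. The same holds with the mask if $n$ blank tokens are appended and the prediction is read at the last of them.

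### 4.1 Depth Upper Bound

With the mask and no blank tokens, only the last position sees the whole input, and all of its reads can be obstructed at once. We make use of the obstructions themselves.

**Theorem 8.** For every integer $K\ge1$, causal transformers with $2K+1$ layers and width $O\big(d^2K^3(nd)^{4/K}\big)$ are universal on length $n$. The implied constant is absolute.

*Proof sketch.* Split the sequence, starting from its end, into $K$ segments whose lengths grow by a factor $R\approx(nd)^{1/K}$. A worker at the last position reads them in turn. Before each read, it places its grid boundaries at an offset that encodes everything it has read so far.

If a cell obstructs the read, the value of that cell identifies the offset, and hence the worker's knowledge of the later tokens. So $R$ new workers can take over from the cell alone, even if they cannot attend to those later tokens. Each cell obstructs at most one worker, so some worker finishes within $K$ generations.

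A cell may also lie near an offset that no worker used, and thereby start workers with false information. To discard them, the answer is passed back one generation per layer, and each worker accepts it only under an offset that it used itself. Appendix C gives the full proof. ∎

### 4.2 Instantiations of Theorems 5 and 8

**Corollary 9.** Fix $d$.

1. *Fixed depth.* For fixed odd $L\ge3$, the least universal width is $\Omega(n^{2/(L(L+1))}/\log n)$ and $O(n^{8/(L-1)})$.
2. *Polylogarithmic width.* Every polylogarithmic width requires depth $\Omega(\sqrt{\log n/\log\log n})$. Width $O(\log^3n)$ and depth $O(\log n)$ suffice.

The lower bounds follow from Corollary 6. The upper bounds are Theorem 8 with $K=(L-1)/2$ and $K=\lceil\log(nd)\rceil$, respectively.

## 5 Related Work and Discussion

Universality of transformers was proved in $L^p$ by Yun et al. (2020), whose construction also packs quantized tokens into the digits of one number. Kajitsuka and Sato (2024) reduce the number of attention layers to one. An $L^p$ guarantee allows errors near grid boundaries, and those are exactly the inputs that create the difficulty studied here. In the uniform norm, Alberti et al. (2023) use a dimension that grows with the length, while Furuya et al. (2024) use a depth that depends on the accuracy. Furuya et al. (2026) treat causal maps across all context lengths and allow the width to depend on the accuracy.

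A second line of work proves lower bounds through communication complexity. Sanford et al. (2023) and Peng et al. (2024) do so for one layer. Chen et al. (2024) handle many layers by exploiting causality and building indistinguishable inputs layer by layer. Our invariant follows that general plan. Their pigeonhole arguments need finitely many possible messages, whereas we solve one system of equivariant equations for all layers together. The results are complementary: their task is discrete and natural, while our target is continuous and remains hard at any precision.

Topological lower bounds are known for a single pooling step. Wagstaff et al. (2022) treat Deep Sets, and Syed et al. (2026) treat Janossy pooling. The latter also impose some collision equations by Borsuk–Ulam and deduce others from the architecture. Theorem 5 extends this kind of reasoning to many adaptive layers, with a separate sum at every position.

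Our results concern worst-case expressivity on continuous inputs. The lower bound does not say that errors are frequent under a given distribution. The upper bound uses very large weights and feed-forward maps, and it produces a prediction only at the last position. The main remaining question is whether the optimal width exponent decays like $1/L$, like $1/L^2$, or at a rate in between.

## References

- S. Alberti, N. Dern, L. Thesing, G. Kutyniok (2023). Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301.
- L. Chen, B. Peng, H. Wu (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- E. Fadell, S. Husseini (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.
- T. Furuya, M. V. de Hoop, G. Peyré (2024). Transformers are universal in-context learners. arXiv:2408.01367.
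- T. Furuya, M. V. de Hoop, G. Peyré (2026). Universality and generalization of causal transformers across context lengths. arXiv:2609.35055.
- H. Hopf (1941). Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.* 13.
- T. Kajitsuka, I. Sato (2024). Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*.
- A. N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- A. Kozachinskiy (2024). Lower bounds on transformers with infinite precision. arXiv preprint.
- J. Milnor, J. Stasheff (1974). *Characteristic Classes*. Princeton University Press.
- P. Ostrand (1965). Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71.
- B. Peng, S. Narayanan, C. Papadimitriou (2024). On limitations of the transformer architecture. *COLM*.
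- E. Ramos (1996). Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.* 15.
- C. Sanford, D. Hsu, M. Telgarsky (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- A. Syed, A. Nambiar, J. W. Siegel (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner (2022). Universal approximation of functions on sets. *JMLR* 23.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, S. Kumar (2020). Are transformers universal approximators of sequence-to-sequence functions? *ICLR*.

## A Supporting Lemmas

For $T\subseteq[m]$, write $\chi_T(\sigma)=\prod_{t\in T}\sigma_t$. The first lemma is a known form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988; Ramos, 1996). We include its short derivation.

**Lemma 10.** Let $E_1,\dots,E_M:\mathbb S\to\mathbb R$ be continuous, and suppose $E_r(\sigma v)=\chi_{T_r}(\sigma)E_r(v)$ for nonempty sets $T_r\subseteq[m]$. If, for each $t$, fewer than $N_t$ indices $r$ have $\min T_r=t$, then the $E_r$ have a common zero.

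*Proof.* We use standard facts about Stiefel–Whitney classes (Milnor and Stasheff, 1974). The quotient of $\mathbb S$ by the sign changes is $\prod_t\mathbb{RP}^{N_t-1}$. Its mod 2 cohomology ring is
$$\mathbb F_2[y_1,\dots,y_m]/(y_1^{N_1},\dots,y_m^{N_m}).$$
Each $E_r$ defines a section of a line bundle whose first Stiefel–Whitney class is $\sum_{t\in T_r}y_t$. If there were no common zero, the direct sum of these bundles would have a nowhere vanishing section. Its top class $\prod_r\sum_{t\in T_r}y_t$ would then be zero.

In the lexicographic order with $y_1>\dots>y_m$, the leading monomial of this product is $\prod_ry_{\min T_r}$, with coefficient $1$. Each $y_t$ has exponent less than $N_t$ in it, so the class is nonzero. ∎

**Lemma 11 (Window sums).** Suppose that each position $i$ holds real numbers $a_i,a_i',b_i$ and a vector $v_i\in\mathbb R^c$. For any $\eta,\gamma>0$, one head of dimension $O(c)$, with continuous token maps before and after it, gives position $i$ the vector $\sum_{j\le i}\omega_{ij}v_j$. Here $\omega_{ij}\in[0,1]$, and

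- $\omega_{ij}\ge1-\gamma$ if $a_i+\eta\le b_j\le a_i'-\eta$;
- $\omega_{ij}\le\gamma$ if $b_j\le a_i-\eta$ or $b_j\ge a_i'+\eta$.

Without the mask, the same holds with the sum over all $j$.

*Proof.* For large $C$, the weights
$$\omega_{ij}=\exp\big(-e^{C(a_i-b_j)}-e^{C(b_j-a_i')}\big)$$
have both properties. The exponent is the inner product of the query $-(e^{Ca_i},e^{-Ca_i'})$ and the key $(e^{-Cb_j},e^{Cb_j})$. The preceding token map writes these vectors into the state.

It remains to undo the softmax normalization. Let each position $j\ge2$ use the key above and the value $(v_j,0,0,0)$. Let position $1$ use the zero key and the value $(0,1,b_1,v_1)$. The second component of the head's output is at least $1/n$. Dividing by it gives $\sum_{2\le j\le i}\omega_{ij}v_j$, $b_1$ and $v_1$. The token map then adds $\omega_{i1}v_1$. ∎

We call this a *window sum*, with window $[a_i,a_i']$, tags $b_j$ and values $v_j$.

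## B Deferred Proofs from Section 3

*Proof of Proposition 4.* We use the absence of zero divisors among polynomials, as in the classical construction of nonsingular bilinear maps (see Hopf, 1941). For an input $x$, let $p_t$ be the univariate polynomial of degree less than $N_t$ whose coefficients are the first coordinates of the tokens in $I_t$. Choose distinct reals $s_T$, one for each of the $2^{m-1}$ sets $T\subseteq[m]$ of odd size, and define
$$F(x)=\sum_{|T|\text{ odd}}\ \prod_{t\in T}p_t(s_T).$$

Fix $v\in\mathbb S$ and take $x=x(v)$. Every $p_t$ is nonzero, so together they have at most $\sum_t(N_t-1)<2^{m-1}$ roots. Some $s_T$ is therefore a root of none of them. For this $T$, the coefficient of $\chi_T$ in $\sigma\mapsto F(x(\sigma v))$ is $\prod_{t\in T}p_t(s_T)\ne0$. Hence $\max_\sigma|F(x(\sigma v))|>0$.

By compactness of $\mathbb S$, this maximum is at least some $\mu>0$ that does not depend on $v$. Replacing $\sigma$ by $-\sigma$ changes the sign of $F$. So $f=\max\{-1,\min\{1,F/\mu\}\}$ has the required property. ∎

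*Proof of Theorem 5.* We choose blocks with $\sum_tN_t\le2^{m-1}$, independently of the network, and show that every network has a collision cube. The prediction is constant on that cube, while the target from Proposition 4 takes both values $\pm1$. The error is then at least $1$.

**Parameters.** Set
$$\kappa=\Big\lfloor\frac{2\log n}{L(L+1)}\Big\rfloor,\qquad q=2^\kappa,\qquad m=\frac{\kappa L(L+1)}2 .$$
The hypothesis gives $q>\frac12n^{2/(L(L+1))}\ge12B\log n$. Since $L^2\kappa\le2\log n$, we obtain
$$\kappa\ge1,\qquad q\ge6BL^2\kappa,\qquad 2^m\le n. \tag{1}$$

Split $[m]$ into consecutive intervals $G_1,\dots,G_L$ of sizes $b_g=\kappa(L+1-g)$. Define the block sizes by
$$N_t=\begin{cases}2BL\,2^m/q,& t\in G_1,\\ 2BL\,q^{L-g}\,2^{m-t},& t\in G_g,\ g\ge2.\end{cases}$$
Place $I_1,\dots,I_m$ consecutively, in this order, ending at position $n-1$. We check below that they fit.

*Group $g$* consists of the positions in the blocks $I_t$ with $t\in G_g$. Position $n$ forms group $L+1$, with $G_{L+1}=\emptyset$. The unused initial positions form group $0$. Write $t(i)=t$ for $i\in I_t$, and set $t(n)=m$.

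For $1\le g\le L$, define
$$W_g=\sum_{i\text{ in a group}>g}2^{t(i)-m}.$$
We claim that
$$W_g\le q^{L-g},\qquad\text{and hence}\qquad W_g\,2^{-b_g}\le1/q. \tag{2}$$
Indeed, $W_L=1$. For $2\le g\le L$, downward induction and (1) give
$$W_{g-1}=W_g+2BL\,b_g\,q^{L-g}\le(1+2BL^2\kappa)\,q^{L-g}\le q^{L-g+1}.$$

Group $1$ has $2BL^2\kappa\,2^m/q$ positions. Every later position has $t(i)\ge b_1$, so there are at most $W_12^{m-b_1}\le2^m/q$ of them. By (1), groups $1,\dots,L+1$ have at most $2^{m-1}$ positions in total. Thus the blocks fit, and Proposition 4 applies.

**The equations.** Fix a network. For $\ell\in[L]$, a position $i$ in a group $g>\ell$, and $T\subseteq[m]$, define
$$\widehat A_{i,T}^\ell(v)=2^{-m}\sum_\sigma\chi_T(\sigma)\,A_i^\ell(x(\sigma v))\in\mathbb R^B .$$
This is continuous in $v$ and satisfies $\widehat A_{i,T}^\ell(\sigma v)=\chi_T(\sigma)\widehat A_{i,T}^\ell(v)$.

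Call $T$ *relevant* for $(\ell,i)$ if $T\subseteq[t(i)]$ and $T\not\subseteq G_g$. In that case $\min T\in G_h$ for some $h<g$. Call a relevant set *free* if $\min T\in G_1$ and $T\setminus\{\min T\}$ meets $G_\ell$. We impose the $B$ scalar equations $\widehat A_{i,T}^\ell(v)=0$ for every such pair $(\ell,i)$ and every relevant $T$ that is not free.

We count the scalar equations with $\min T=t$.

- Let $t\in G_h$ with $h\ge2$. Then $i$ lies in a group after $h$, and there are $2^{t(i)-t}$ choices of $T$. By (2), the count is at most $BL\,W_h\,2^{m-t}<N_t$.
- Let $t\in G_1$. Then $T\setminus\{t\}\subseteq[t(i)]\setminus G_\ell$. Since $i$ lies in a group after $\ell$, we have $G_\ell\subseteq[t(i)]$, so there are at most $2^{t(i)-b_\ell}$ choices of $T$. By (2), the count is at most $B\sum_{\ell}W_\ell2^{m-b_\ell}\le BL\,2^m/q<N_t$.

Lemma 10 gives a point $v\in\mathbb S$ that satisfies all the equations. Fix it, and regard every state as a function of $\sigma$ through the input $x(\sigma v)$.

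**The invariant.** We show by induction on $\ell=0,\dots,L$ that

> for every position $i$ in a group $g>\ell$, the state $z_i^\ell$ depends only on $(\sigma_t)_{t\in G_g}$.

For $\ell=0$, each state depends at most on the sign of its own block.

Now let $\ell\ge1$, and let $i$ lie in a group $g>\ell$. By induction, $z_i^{\ell-1}$ depends only on the signs in $G_g$. It therefore suffices to show that $\widehat A_{i,T}^\ell(v)=0$ whenever $T\not\subseteq G_g$. If $T\not\subseteq[t(i)]$, this holds by causality. If $T$ is relevant and not free, it is one of the imposed equations.

It remains to treat a free $T$. Such a set contains distinct indices $t\in G_1$ and $t'\in G_\ell$. The state $z_i^{\ell-1}$ depends on neither $\sigma_t$ nor $\sigma_{t'}$, since $g>\ell$. Moreover, no state $z_j^{\ell-1}$ depends on both:

- If $\ell=1$, it depends on at most one sign.
- If $\ell\ge2$ and $j$ lies in a group before $\ell$, it does not depend on $\sigma_{t'}$, by causality.
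- If $\ell\ge2$ and $j$ lies in a group $h\ge\ell$, it does not depend on $\sigma_t$, by the induction hypothesis.

Each summand $\phi^\ell_{ij}(z_i^{\ell-1},z_j^{\ell-1})$ is thus independent of at least one sign in $T$. Its Fourier coefficient at $T$ is zero, and hence so is that of $A_i^\ell$. This proves the invariant.

Taking $\ell=L$ and $i=n$ shows that $z_n^L$ does not depend on $\sigma$. So $v$ is a collision cube. ∎

## C Deferred Proofs from Section 4

Fix a continuous target $f$ and $\varepsilon>0$. Number the cells $1,\dots,N$, where $N=nd$, and let $\xi_j\in[-1,1]$ be the value of cell $j$. Extend $f$ to $\mathbb R^N$ by projecting onto $[-1,1]^N$. Choose $\delta>0$ such that $f$ changes by at most $\varepsilon$ when every coordinate changes by at most $\delta$. Put
$$J=\lceil1/\delta\rceil+1,\qquad u_j=\operatorname{dist}(\xi_j/\delta,\,2\mathbb Z)\in[0,1],\qquad \operatorname{clip}(s)=\max\{0,\min\{1,s\}\}.$$

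A *guess* for a set $X$ of cells is a vector $h\in\{-J,\dots,J\}^X$. It is *accurate* if $|\delta h_j-\xi_j|\le\delta$ for all $j\in X$. For a given $X$, the guess is determined by its *code* $\sum_{j\in X}(2J+1)^jh_j$.

A *worker* is a collection of coordinates in the state of one position. It *sees* the cells and workers at that position and at earlier ones. Suppose that each position hosts at most $P\ge d$ workers, in numbered slots. Apply Lemma 11 once for each pair of a receiving slot and a sending slot, and add the results. Then $O(P^2)$ heads let every worker take one window sum, with its own window, over the cells or workers that it sees. Empty slots send the value zero.

The network will use finitely many window sums. Their common tolerance $\gamma$ is chosen last, small enough for all the requirements below.

**Lemma 12 (Reading).** Fix a set $X$ of cells and $0<\eta<1/10$. Suppose a worker sees $X$ and holds an *offset* $\alpha\in[1/3,2/3]$. With three window sums and a continuous token map, it can compute $\theta\in[0,1]$ and $y\in\mathbb R$ such that:

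1. if $\theta>0$, then $y$ is the code of an accurate guess for $X$;
2. if $\theta<1$, then some $j\in X$ *obstructs* $\alpha$, meaning that $|u_j-\alpha|<3\eta$.

*Proof.* All three sums use the tags $u_j$, and cells outside $X$ send zero.

Let $s$ be the sum with window $[\alpha-2\eta,\alpha+2\eta]$ and values $1$, and set $\theta=\operatorname{clip}(2-3s)$. Take $\gamma\le1/(3N)$. If no cell obstructs $\alpha$, then $s\le1/3$ and $\theta=1$. This proves the second claim.

If some $j\in X$ has $|u_j-\alpha|\le\eta$, then $s\ge2/3$ and $\theta=0$. So $\theta>0$ implies $|u_j-\alpha|>\eta$ for all $j\in X$.

Let $r_0:\mathbb R\to\mathbb R$ be continuous and equal to $k$ on $[k-\frac23,k+\frac23]$ for every even integer $k$. Define $r_1$ in the same way for odd integers. When $\theta>0$, put
$$h_j=\begin{cases}r_0(\xi_j/\delta),&u_j<\alpha,\\ r_1(\xi_j/\delta),&u_j>\alpha.\end{cases}$$
Since $\alpha\in[1/3,2/3]$, each $h_j$ is an integer within $2/3$ of $\xi_j/\delta$. Thus $h$ is an accurate guess.

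Take the sum with window $[-1,\alpha]$ and values $(2J+1)^jr_0(\xi_j/\delta)$. Add to it the sum with window $[\alpha,2]$ and values $(2J+1)^jr_1(\xi_j/\delta)$. For small $\gamma$, the result is within $1/4$ of the code of $h$ whenever $\theta>0$. To obtain $y$, apply a continuous function that equals $k$ on $[k-\frac14,k+\frac14]$ for every integer $k$. ∎

We will repeatedly use the fact that a function on a finite set of codes or offsets extends to a continuous function with the same bound on its absolute value.

*Proof of Proposition 7.* Place $d+1$ workers at each of the $n$ positions, or at each of the $n$ blank positions. Every worker then sees all cells. Give the workers fixed distinct offsets in $[1/3,2/3]$, and choose $\eta$ so that these are more than $6\eta$ apart.

In the first layer, every worker $w$ reads all cells by Lemma 12. It computes $\theta_w$ and a number $a_w$ that equals $f(\delta h)$ whenever $\theta_w>0$, where $h$ is its guess. This takes $O(d^2)$ heads.

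Each cell obstructs at most one offset, and there are $n(d+1)>N$ workers. Hence some $\theta_w$ equals $1$. The second layer uses uniform attention to compute $\sum_w\theta_wa_w/\sum_w\theta_w$. This is an average of numbers within $\varepsilon$ of $f(x)$. ∎

*Proof of Theorem 8.* Let $R$ be the least positive integer with $R^K>N$, so that $2\le R\le2N^{1/K}$. The *rank* of position $i$ is $n+1-i$. For $k\in[K]$, let the segment $X_k$ consist of the cells at ranks in $[R^{k-1},R^k)$. These segments, some of which may be empty, partition the cells. Write $X_{<k}=X_1\cup\dots\cup X_{k-1}$.

**Workers and their positions.** There is one *root* worker, of generation $0$ and stage $1$. For each cell $j\in X_k$, each $\tau\in[K]$ and each $r\in[R]$, there is a worker $(j,\tau,r)$ of generation $\tau$ and stage $k$. Write $k(w)$ for the stage of worker $w$.

List the workers by increasing stage, and within a stage by increasing generation. Put the first $P=dKR^2$ of them at rank $1$, the next $P$ at rank $2$, and so on. The number of workers of stage at most $k$ is at most
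$$1+d(R^k-1)KR\le PR^{k-1}.$$
A worker of stage $k$ therefore has rank at most $R^{k-1}$. This is at most $n$, because $X_k$ is nonempty if such a worker exists. The root is at position $n$, and:

- **(V1)** Worker $w$ sees $X_k$ for every $k\ge k(w)$.
- **(V2)** Worker $w$ sees every worker of higher generation whose stage is at least $k(w)$.

**Labels.** A *label* is a triple $(w,k,h)$, where $w$ is a worker, $k(w)\le k\le K+1$, and $h$ is a guess for $X_{<k}$. There are finitely many labels $\lambda$. Give them distinct offsets $\alpha_\lambda\in[1/3,2/3]$, and choose $\eta<1/10$ so that the offsets are at least $12\eta$ apart.

For each $k$ from $k(w)$ to $K+1$, worker $w$ stores a *confidence* $c_k\in[0,1]$ and one real register. Whenever $c_k>0$, this register will equal the offset of a label $(w,k,h)$, which we call the worker's *$k$-th label*. When $c_k=0$, its value is irrelevant. Each worker also stores a *parent offset*.

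**Layer 1: starting the workers.** The root has $c_1=1$, the label with the empty guess, and parent offset $0$.

A worker $w=(j,\tau,r)$ of stage $k$ obtains a number $\tilde u$ with $|\tilde u-u_j|\le\eta$. By (V1), it can do so with a window sum that has the cell indices as tags, the numbers $u_{j'}$ as values, and the window $[j-\frac12,j+\frac12]$. It sets
$$c_k=\max_\lambda\ \operatorname{clip}\big(5-|\tilde u-\alpha_\lambda|/\eta\big),$$
where $\lambda$ ranges over all labels whose second entry is $k$.

If $c_k>0$, then $\tilde u$ is within $5\eta$ of the offset of exactly one such label $\lambda=(w',k,h)$. The worker takes $\alpha_\lambda$ as its parent offset and $(w,k,h)$ as its $k$-th label. These assignments are constant on finitely many disjoint closed intervals, so they extend continuously in $\tilde u$.

Call $w$ *started* if $c_{k(w)}>0$, and call the guess in its $k(w)$-th label its *initial guess*. The initial guess need not be accurate.

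**Layers $2,\dots,K+1$: reading.** In layer $k+1$, each worker with $k(w)\le k$ applies Lemma 12 to $X_k$, using its $k$-th register as the offset. It sets $c_{k+1}=c_k\theta$.

If $c_{k+1}>0$, the worker has a $k$-th label $(w,k,h)$ and the code of an accurate guess $h'$ for $X_k$. It takes $(w,k+1,(h,h'))$ as its next label. This is a function on finitely many pairs of an offset and a code, so it extends continuously. Note that the confidences of a worker are nonincreasing in $k$.

**Layers $K+2,\dots,2K+1$: returning the answer.** Each worker now keeps a weight $\pi_w\in[0,1]$ and an answer $a_w$ with $|a_w|\le\|f\|_\infty$. Initially $\pi_w=c_{K+1}$. If this is positive, then $a_w=f(\delta h)$, where $h$ is the complete guess in the worker's last label.

In each of $K$ rounds, worker $w$ takes one window sum for each $k=k(w),\dots,K$. The window has radius $\eta$ around its $k$-th register. Each worker $w'$ sends its parent offset as the tag and $(\pi_{w'},\pi_{w'}a_{w'})$ as the value. Let $\omega_{k,w'}$ be the resulting weights. Worker $w$ computes
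$$S=\pi_w+\sum_kc_k\sum_{w'}\omega_{k,w'}\pi_{w'},\qquad Y=\pi_wa_w+\sum_kc_k\sum_{w'}\omega_{k,w'}\pi_{w'}a_{w'},$$
and updates
$$\pi_w\leftarrow\operatorname{clip}(4S-1),\qquad a_w\leftarrow Y/\max\{S,1/4\}.$$
The update is continuous and preserves $|a_w|\le\|f\|_\infty$. The network predicts the root's final answer.

**Answers with positive weight are correct.** For a started worker $w$ with initial guess $h$, let $f_w$ be the value of $f$ at the point obtained from $x$ by replacing the cells in $X_{<k(w)}$ with $\delta h$. For the root, $f_w=f(x)$. We claim that after $s$ rounds,
$$\pi_w>0\quad\Longrightarrow\quad w\text{ is started and }|a_w-f_w|\le(2s+1)\varepsilon. \tag{3}$$

For $s=0$, the complete guess extends the initial guess by accurate guesses, so (3) holds.

Now suppose that $\pi_w>0$ after an update, so that $S>1/4$. Either the old $\pi_w$ or some $c_k$ is positive, and hence $w$ is started. The new answer $Y/S$ is a convex combination of old answers. The worker's own old answer satisfies (3) if it has positive weight.

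Consider any other term of positive weight. It has $c_k>0$ and $\pi_{w'}>0$, so $w$ has a $k$-th label $(w,k,h)$ and $w'$ is started. There are two cases.

- The parent offset of $w'$ is the offset of $(w,k,h)$. Then $k(w')=k$, and the initial guess of $w'$ is $h$. Since $h$ extends the initial guess of $w$ by accurate guesses, $|f_{w'}-f_w|\le\varepsilon$.
- The two offsets differ. Then they differ by at least $2\eta$, so $\omega_{k,w'}\le\gamma$.

There are at most $KnP$ terms of the second kind. Together they contribute at most $8KnP\gamma\|f\|_\infty$ to $|Y/S-f_w|$, which is at most $\varepsilon$ for small $\gamma$. The error bound thus grows by at most $2\varepsilon$ per round. This proves (3).

**The root receives an answer.** For the fixed input $x$, we build a tree of workers, each with starting confidence $c_{k(w)}=1$. Begin with the root. Say that a worker *finishes* if $c_{K+1}=1$.

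Suppose a worker $w$ of generation $\tau$ in the tree does not finish. Then $c_k=1>c_{k+1}$ for some $k\ge k(w)$. By Lemma 12, some cell $j(w)\in X_k$ obstructs the offset of its $k$-th label. If $\tau<K$, make the $R$ workers $(j(w),\tau+1,r)$ the children of $w$. Each child computes a number $\tilde u$ within $4\eta$ of that offset. It therefore has starting confidence $1$ and stores that offset as its parent offset. By (V2), $w$ sees its children.

Distinct workers have distinct labels, and a cell obstructs at most one offset. The map $w\mapsto j(w)$ is therefore injective. If no worker in the tree finished, generation $K$ would contain $R^K>N$ workers with distinct obstructing cells. This is impossible, so some worker in the tree finishes, and it begins the return phase with weight $1$.

A worker of weight $1$ keeps that weight, because $S\ge\pi_w$. If a child has weight $1$, then in the next round its parent has $S\ge1-\gamma\ge1/2$ and also obtains weight $1$. The tree has depth at most $K$, so the root has weight $1$ after $K$ rounds. By (3), the prediction is within $(2K+1)\varepsilon$ of $f(x)$. The parameters $\delta,\eta,\gamma$ do not depend on $x$, and $\varepsilon$ was arbitrary.

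**Size.** The network has $2K+1$ layers. In each layer, a worker takes $O(K)$ window sums, which requires $O(KP^2)$ heads of constant dimension. The cells and the workers' registers occupy $O(KP)$ further coordinates. The width is therefore
$$O(KP^2)=O(d^2K^3R^4)=O\big(d^2K^3(nd)^{4/K}\big).\qquad∎$$
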